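# How Many Audits Is the Prior Worth? Prior-Free Auditing in Top-$k$ Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agencies that rank applicants by partly self-reported features can use audits to keep the reports honest. When a resource goes to everyone above a score threshold, a uniform audit policy is known to be optimal, and it uses only the support of the type distribution. When the resource goes to the top $k$ of $n$ agents, the value of a lie depends on the distribution itself, which the agency may not know.

We determine, up to constant factors, how many audits this knowledge saves. We seek one policy, using no past data, that is exactly Bayes-Nash incentive compatible under every prior for which an informed principal needs at most $B$ audits. Let the fine $c$ be bounded away from zero, let $(1+c)B\le k$, and put $L=\ln\frac{ek}{(1+c)B}$. The necessary and sufficient budget is
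$$\Theta\!\left(B+\frac{B\,L^{3/2}}{\sqrt{\min(k,n-k)+L}}\right).$$
Thus the prior is worth only a constant factor precisely when $\Omega(L^3)$ agents are rejected, and it is worth a logarithmic factor when very few are. When $k\le n/2$, we show that $O(\sqrt k\log^{3/2}k)$ additional audits suffice, and that $\Omega(\sqrt k)$ can be necessary.

## Introduction

Housing programs, scholarship committees and inspection agencies often rank people by a score that combines official records with the applicants' own statements. Only a few statements can be checked. An agency that knows its population can direct checks to the reports for which lying is most likely to change the outcome. A new program, or one whose population has changed, has only the current applications to go on.

Estornell, Das, and Vorobeychik (2021) introduced a model of this situation, with an audit budget and a fine for detected lies. For threshold allocation they show that UNIFORM, which spreads audits evenly over suspicious reports, is optimal. It depends on the prior only through its support. For top-$k$ allocation they study UNIFORM-K, which spreads audits evenly over the winners. This policy also ignores the prior, but it can need order $k$ audits when one would suffice. They list the assumption of a known prior among their open issues.

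Work on allocation with verification usually assumes a known prior (Ben-Porath, Dekel, and Lipman 2014; Mylovanov and Zapechelnyuk 2017). This includes Erlanson and Kleiner (2024), who study a hard audit capacity. Bayrak et al. (2022) instead maximize a worst-case payoff over a set of priors. Two recent papers learn through repeated interaction: Dai, Blanchard, and Jaillet (2025) rely on future punishments, and Das, Yu, and Zhang (2026) obtain regret bounds with a continuum of agents. These results do not give a one-shot guarantee against the budget of an informed principal. Our comparison follows Bulow and Klemperer (1996), who measure the value of a prior in additional bidders. Letting other agents' reports stand in for the prior is also an idea from auctions (Segal 2003; Dhangwatnotai, Roughgarden, and Yan 2015).

We ask whether top-$k$ allocation has a counterpart of UNIFORM: a single policy that induces truthfulness whenever any policy can. We show that in general it needs a larger budget, and we determine the factor. With $m=\min(k,n-k)$ and $L$ as above, the answer is as follows.

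| Regime | Factor by which the budget must grow |
|---|---|
| $m\ge L^3$ | $\Theta(1)$ |
| $L\le m\le L^3$ | $\Theta(L^{3/2}/\sqrt m)$ |
| $m\le L$ | $\Theta(L)$ |

The policies are explicit and use only comparisons between scores. They run in polynomial time once each agent's lowest attainable score is known. The lower bound applies to all policies.

For an agency, the relevant distinction is between selecting a few agents and excluding a few. When $k\le n/2$, about $\sqrt k$ additional audits replace the prior. When nearly everyone is accepted, as when a handful of households are singled out for investigation, no constant multiple of the budget does.

## Preliminaries

We use the top-$k$ model of Estornell, Das, and Vorobeychik (2021). A type $\mathbf a=(\mathbf x,\mathbf z)$ consists of known features $\mathbf x$ and self-reported features $\mathbf z$. The $n$ types are drawn independently from a prior $D$ with finite support $\mathcal T$. The principal knows $\mathcal T$ and a score function $f$. The *minimum type* $\mathbf a^*$ of $\mathbf a$ is a lowest-scoring type in $\mathcal T$ with the same known features.

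Agents are ranked by reported score. Ties are broken by independent uniform tickets that the principal draws after the reports. The first $k$ agents are *winners*, and the resource is worth $1$ to each. An audited liar receives nothing and pays a fine $c$.

A policy with budget $B$ maps reports and tickets to audit probabilities $\phi_i\in[0,1]$ with $\sum_i\phi_i\le B$. For integer $B$, systematic sampling realizes these probabilities with at most $B$ audits. A lone report outside $\mathcal T$ is audited with certainty, so we disregard such reports.

Suppose agent $i$ reports $\mathbf a$ and the others are truthful. Let $P(\mathbf a)$ be the probability that $i$ is a winner. If the report is false, its utility is $P(\mathbf a)-\Pi_i(\mathbf a)$, where $\Pi_i(\mathbf a)=\mathbb E[\phi_i\,(c+\mathbf 1\{i\text{ wins}\})]$. The minimum type gains most from any lie. A policy is therefore *Bayes-Nash incentive compatible* (BNIC) if and only if
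$$\Pi_i(\mathbf a)\ge G(\mathbf a):=P(\mathbf a)-P(\mathbf a^*)\qquad\text{for all }i,\mathbf a.\tag{1}$$

**Definition 1** (Prior-Free Budget). A prior is *$B$-feasible* if some policy with budget $B$ is BNIC under it. The *prior-free budget* $B^\sharp=B^\sharp(n,k,c,B)$ is the least integer such that, for every $\mathcal T$ and $f$, a single policy with that budget is BNIC under all $B$-feasible priors with support $\mathcal T$.

Throughout, $1\le k<n$, $B\ge1$ is an integer, and $c\ge c_0$ for a fixed $c_0\in(0,1]$. Implied constants depend only on $c_0$ unless stated otherwise. Write
$$\ell=n-k,\quad m=\min(k,\ell),\quad K=(1+c)B,\quad L=\ln\frac{ek}{K},\quad V=\frac{L^{3/2}}{\sqrt{m+L}}.$$
UNIFORM-K is always BNIC with $\lceil k/(1+c)\rceil$ audits, so we assume $K\le k$. Note that $K/c\le 2B/c_0$. Our main result is the following.

**Theorem 1.** $B^\sharp=\Theta\big(B(1+V)\big)$.

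The two directions are Theorems 2 and 3. We first relate feasibility to the total gain from lying, $\Gamma=n\,\mathbb E_{\mathbf a\sim D}\,G(\mathbf a)$.

**Proposition 1.** (a) If (1) holds for a policy with budget $B$, then $\Gamma\le K$. (b) If $\Gamma\le cB/4$ and $G\le c/2$ everywhere, then $D$ is $B$-feasible.

*Proof.* For (a), average (1) over $\mathbf a$ and sum over $i$. For (b), flag each report $\mathbf a$ independently with probability $2G(\mathbf a)/c$. Audit the flagged agents if there are at most $B$ of them. By Markov's inequality, a flagged agent is audited with probability at least $1/2$. This gives (1). ∎

The analysis uses coordinates that the principal cannot observe. The *position* of a score and ticket is $n$ times the probability that a fresh truthful agent ranks ahead of them. An agent's *floor* is the score of their minimum type, paired with their own ticket. We write $u$ for the position of a report and $v\ge u$ for the position of its floor. For a truthful agent, $u$ is uniform on $[0,n]$.

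An agent wins when $u<T$, where $T$ is the $k$-th smallest position among the others. Under every prior, $T$ has density
$$\beta(x)\propto x^{k-1}(n-x)^{\ell-1}\quad\text{on }[0,n],$$
with mean $k$ and variance at most $m$. Let $F$ be its distribution function on $\mathbb R$. To prove (1), it suffices to fix the agent's ticket and show that the expected penalty, which we again call $\Pi$, is at least $F(v)-F(u)$. Under a $B$-feasible prior, Proposition 1 gives, for a truthful agent $j$,
$$n\,\mathbb E[F(v_j)-F(u_j)]\le K.\tag{2}$$

**Lemma 1.**

(a) $\mathbb P(|T-k|\ge d)\le2\exp\big(-d^2/(3(m+d))\big)$.

(b) For $m\ge4$, the density $\beta$ is log-concave, its mode is within $1$ of $k$, and $\beta_{\max}=O(m^{-1/2})$. For $|d|\le m/2$, we have $|(\ln\beta)'(k+d)|\le4(|d|+1)/m$ and $|\beta'(k+d)|=O(1/m)$.

(c) For $r<r'$, an agent's ratio $\mathbb P(\text{rank}\le r)/\mathbb P(\text{rank}\le r')$ is nonincreasing in their position.

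(d) Suppose an interval receives $\mu$ points in expectation from an independent uniform sample, and $1\le t\le\mu$. With probability $1-O(e^{-t})$, all its subintervals receive their expected numbers of points up to $O(\sqrt{\mu t})$.

*Proof.* Part (a) is Bernstein's inequality for the number of positions below $k\pm d$, whose variance is at most $m+d$. For (b), compute
$$(\ln\beta)'(k+d)=-\frac{d+1}{k+d}-\frac{d-1}{\ell-d}.\tag{3}$$
This locates the mode and bounds the logarithmic derivative. It follows that $\beta=\Theta(\beta_{\max})$ within $\sqrt m$ of $k$, which bounds $\beta_{\max}$. Unimodality gives $\beta(x)\,|x-\text{mode}|\le1$, and hence the bound on $\beta'$. Part (c) follows from the monotone likelihood ratio of the binomial family. For (d), apply Bernstein's inequality to the total count, and then the Dvoretzky–Kiefer–Wolfowitz inequality given that count. ∎

## Design of Prior-Free Audit Policies

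A natural adaptation of UNIFORM audits the winners whose minimum type would have lost. The following example shows why we need something else.

**Example 1.** Let $k$ be large. About $k/2$ agents have a top-scoring type whose minimum type loses with a small fixed probability $p$. An informed principal needs $O(pk/c)$ audits. The adaptation of UNIFORM audits such an agent only on an event of probability about $p$. On that event it must audit at a rate of about $1/(1+c)$, so it needs $\Omega(k/(1+c))$ audits.

A good policy must therefore also audit agents for whom a lie could have mattered but did not.

**Theorem 2.** $B^\sharp=O\big(B(1+V)\big)$.

We assign weights $w_i\ge0$ and audit agent $i$ with probability $\min(1,w_i/c)$. Then
$$\Pi\ge\mathbb E\min\big(w_i,\;c_0+\mathbf 1\{i\text{ wins}\}\big),\tag{4}$$
and it suffices to keep the total weight $O(K(1+V))$ on every profile.

Set $\delta=c_0^2/160$. Choose a large constant $C_0$, and then a larger constant $A$. If $L<C_0$, UNIFORM-K needs only $O(B)$ audits. We therefore assume $L\ge C_0$ and consider two cases.

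### Few Losers

Suppose $m<C_0L$, so that $V=\Theta(L)$. Let $\Delta=\lceil AL\rceil$.

**Definition 2** (HARMONIC). Call an agent *safe* if their rank is at most $k-2\Delta$. The safe agent with the $t$-th lowest floor receives weight $\min(2,AK/t)$. Other winners receive weight $2$, and losers receive weight $0$.

*Proof of Theorem 2 when $m<C_0L$.* The total weight is $O(KL)$. If $k\le2\Delta$, every winner has weight $2$ and (1) is immediate. Otherwise let $x_0=k-\Delta$. Lemma 1(a) gives $F(x_0)\le e^{-L}\le\delta$.

Fix agent $i$ with positions $(u,v)$. Let $E$ be the event that at least $k-2\Delta$ other agents have position at most $x_0$. Chebyshev's inequality gives $\mathbb P(E)\ge1-\delta$. On $E$, all safe agents have position at most $x_0$.

If $u>x_0$, Lemma 1(c) shows that $i$ is safe with probability at most $2\delta$, conditional on winning. Thus
$$\Pi\ge(1+c_0)(1-2\delta)(1-F(u))\ge F(v)-F(u).$$

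If $u\le x_0$, we may assume $F(v)>0$. Let $Q$ count the other agents with $u_j\le x_0$ and $v_j\ge v$. By (2),
$$F(v)\,\mathbb EQ\le n\,\mathbb E\big[F(v_j)\mathbf 1\{u_j\le x_0\}\big]\le K+kF(x_0)\le2K.$$
With probability at least $1-3\delta$, agent $i$ wins, $E$ holds, and $1+Q\le3K/(\delta F(v))$. In that case $w_i\ge2F(v)$, provided $A\ge6/\delta$. Hence $\Pi\ge(1-3\delta)(1+c_0)F(v)\ge F(v)$. ∎

### Many Losers

Now suppose $m\ge C_0L$, and let $\Delta=\lceil3\sqrt{mL}\rceil$. Then $4\Delta\le m/2$ and $\mathbb P(|T-k|>\Delta)\le2e^{-L}$.

Say that $i$ *covers* $j$ if $j$ ranks behind $i$ but ahead of $i$'s floor. Summing $\beta(u_j)$ over the agents that $i$ covers would estimate $i$'s gain from lying. The principal sees only ranks, but within a short block of ranks, positions and ranks differ by nearly a common shift. Our policy takes, in each block, the most demanding shift that it can afford.

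Let $N_r$ be the number of agents who cover the agent of rank $r$. Put $\beta^\uparrow(x)=\max_{y\le x}\beta(y)$ and $\beta^\downarrow(x)=\max_{y\ge x}\beta(y)$.

**Definition 3** (SHIFT). Divide each of $\{k-2\Delta,\dots,k\}$ and $\{k+1,\dots,k+2\Delta\}$ into $O(1+V)$ blocks of at most $m/L$ consecutive ranks. The *candidates* for a block of the first set are the vectors $(\beta^\uparrow(r+\theta))_r$, for integers $|\theta|\le n$. For the second set use $\beta^\downarrow$. In each block, choose the largest candidate $\nu$ whose *cost* $\sum_rN_r\nu_r$ is at most $AK$. Put $\nu_r=0$ outside the blocks, and set
$$w_i=8e^{-L}\,\mathbf 1\{\operatorname{rank}(i)\le4k\}+A\sum_{j\text{ covered by }i}\nu_{\operatorname{rank}(j)}.$$

The candidates are totally ordered coordinatewise and include zero, so the policy is well defined. Its total weight is $O(K(1+V))$.

**Lemma 2.** Let the prior be $B$-feasible. Fix the reports and tickets of two agents $i$ and $j$, where $j$ has position $x\in[k-\Delta,k+\Delta]$. With probability at least $1-\delta$ over the remaining, truthful agents, $\nu_{\operatorname{rank}(j)}\ge\beta(x)$.

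*Proof.* Constants in this proof depend on $\delta$ but not on $C_0$ or $A$. Let $H(y)$ count the remaining agents with position at most $y$. By Chebyshev's inequality at $y=k$ and Lemma 1(d), with probability at least $1-\delta/2$,
$$H(y)=y+O(\sqrt m)\quad\text{for }|y-k|\le3\Delta,$$
$$H(y)-H(x)=y-x+O(\sqrt{m/L})\quad\text{for }|y-x|\le2m/L.$$
Work on this event, and let $U_r$ be the position of the agent of rank $r$. Since $L$ and $m/L$ are at least $C_0$, the rank of $j$ lies in a block. For every rank $r$ in that block, or at most two before it,
$$U_r=r+O(\sqrt m),\qquad U_r=x+r-\operatorname{rank}(j)+O(\sqrt{m/L}).\tag{5}$$

Suppose the block is in the first set. The second case is symmetric. The candidate with $\theta=\lceil x\rceil-\operatorname{rank}(j)$ gives $j$ at least $\beta(x)$, so it suffices to show that it is affordable.

Within $4\Delta$ of $k$, both $\ln\beta$ and $\ln\beta^\uparrow$ are $O(\sqrt{L/m})$-Lipschitz. By (5), $\beta^\uparrow(r+\theta)=O(\beta^\uparrow(U_r))$. Since $U_r\le k+O(\sqrt m)$, Lemma 1(b) also gives $\beta^\uparrow(U_r)=O(\beta(U_r))$.

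Let $S=\sum_qN_{\operatorname{rank}(q)}\beta(u_q)$, summed over the remaining agents. If $i$ or $j$ holds a rank $r$ in the block, then a remaining agent holds some rank $r'\in\{r-1,r-2\}$. For this rank, $N_r\le N_{r'}+2$ and $\beta(U_r)=O(\beta(U_{r'}))$. The candidate therefore costs $O(S+1)$.

For any agent $p$ and any remaining agent $q\ne p$,
$$\mathbb E\big[\beta(u_q)\mathbf 1\{p\text{ covers }q\}\mid u_p,v_p\big]=\frac{F(v_p)-F(u_p)}n.$$
Thus (2) gives $\mathbb ES\le K+2$. By Markov's inequality, $S=O(K)$ with probability at least $1-\delta/2$. On both events the candidate is affordable, for large $A$. ∎

*Proof of Theorem 2 when $m\ge C_0L$.* Fix agent $i$ and let $g=F(v)-F(u)$. Put $I=(u,v)\cap[k-\Delta,k+\Delta]$ and $g'=\int_I\beta$.

If $g'\le g/2$, then
$$g\le2\,\mathbb P(T>u,\ |T-k|>\Delta)\le8e^{-L}\,\mathbb P(\operatorname{rank}(i)\le4k).$$
For $u\le k+\Delta$, the second inequality holds because the last probability is at least $1/2$. Lemma 1(c) extends it to larger $u$. Since $8e^{-L}\le c_0$, the first term of $w_i$ gives $\Pi\ge g$.

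Suppose instead that $g'>g/2$. Let $Z=\sum_{j\ne i}\beta(u_j)\mathbf 1\{u_j\in I\}$. Let $Z'$ retain the terms with $\nu_{\operatorname{rank}(j)}\ge\beta(u_j)$, so that $w_i\ge AZ'$. By independence and Lemma 2,
$$\mathbb EZ=(1-1/n)g',\qquad\operatorname{Var}Z\le g'\beta_{\max},\qquad\mathbb E(Z-Z')\le\delta g'.$$
We can make $\beta_{\max}$ as small as we wish by our choice of $C_0$.

If $g'\le c_0/16$, apply $\min(y,c_0)\ge y-y^2/(4c_0)$ to $y=8Z'$. This gives
$$\Pi\ge4g'-\frac{16}{c_0}\,g'(g'+\beta_{\max})\ge2g'\ge g.$$

If $g'>c_0/16$, the Chebyshev and Markov inequalities give $Z'\ge g'/4$ with probability at least $1-5\delta$. In that case $w_i\ge2$. Agent $i$ wins with probability at least $g$, so (4) gives $\Pi\ge(1+c_0)(g-5\delta)\ge g$. ∎

## Limits of Prior-Free Auditing

We now show that these policies are optimal up to constants, and then sharpen the comparison for scarce resources.

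Our instances use two kinds of types. A *filler* $o$ shares its known features with no other type, so it cannot lie. A *pair* $(t,z)$ consists of the only two types with certain known features, with $z$ the minimum type. The *mass* of a type is $n$ times its probability.

For convenience we give the types $z$ mass zero. Whenever we claim feasibility, the relevant inequalities are strict, so nearby priors with full support are also feasible. By continuity, a policy as in Definition 1 then satisfies (1) under the limiting distribution too.

### A Matching Lower Bound

**Theorem 3.** $B^\sharp=\Omega\big(B(1+V)\big)$.

We construct $\Theta(V)$ groups of agents, any one of which may be the group that needs $\Omega(B)$ audits. It is not enough to make this group hard to identify on typical profiles, because a policy could concentrate its budget on rare profiles that point to it. We therefore add rare decoys at every scale, which keep the likelihood ratio bounded. Comparing mixtures is standard in minimax statistics, and the use of dyadic noise to bound a likelihood ratio recalls differential privacy (Dwork et al. 2010).

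*Proof.* First we show $B^\sharp=\Omega(B)$. Take one pair, with $t$ scoring highest and having mass $c_0K/8$. By Markov's inequality, $t$ loses with probability at most $c_0/8$. Use two fillers to place $z$ where it loses with probability $c_0/4$. Then $c_0^2K/64\le\Gamma\le c_0^2K/32$, and the two parts of Proposition 1 give the claim.

We may now assume that $V$ exceeds a large constant. Then $L$ is large, $m\le L^3$, and $k\ge e^{L-1}$, so $m=\ell$.

**Step 1: the probability of losing.** Call $n$ minus a position its *depth*. A report at depth $y$ loses with probability $\psi(y)=F(n-y)$. Define $\Delta,\lambda>0$ by
$$\lambda=\frac{\Delta}{\ell+\Delta},\qquad\lambda\Delta=\frac L{100}.$$
Then $\Delta=\Theta(\sqrt{L(\ell+L)})$ and $\lambda^2\Delta=\Theta(V)$. Chebyshev's inequality gives $\mathbb P(|T-k|\ge\Delta)\le100/L$.

Apply (3) with $k$ and $\ell$ exchanged. The density of $n-T$ has logarithmic derivative at most $-\lambda$ above $\ell+\Delta$, and at least $-11\lambda$ below $\ell+5\Delta$. Consequently,
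$$\psi(\ell+\Delta)\le\frac{100}L,\qquad\psi(y+d)\le e^{-\lambda d}\psi(y)\quad(y\ge\ell+\Delta,\ d\ge0).\tag{6}$$
Translating $[\ell-\Delta,\ell+\Delta]$ by $4\Delta$ also gives $\psi(\ell+3\Delta)\ge\frac12e^{-44\lambda\Delta}\ge\frac12e^{-L/2}$.

**Step 2: the types.** Let $\mu=10^4/\lambda^2$, and let $J$ be the largest power of two with $J\mu\le\Delta$. Thus $J=\Theta(V)$ and $J\le L$. In increasing order of score, the types are
$$o_0,\ o_1,z_1,\ o_2,z_2,\ \dots,\ o_J,z_J,\ o_\infty,\ t_1,\dots,t_J.$$
For $0\le h\le\log_2J-2$, put $b_h=2^{h/4-9}\sqrt\mu$. Define reference depths
$$\bar y_j=\ell+2\Delta+j\mu-\sum_hb_h\ \in\ [\ell+\Delta,\ \ell+3\Delta].$$

Give $t_j$ mass $M_j=\gamma K/\psi(\bar y_j)$, where $\gamma>0$ is a small constant. These masses total $O(kLe^{-L/2})\le n/4$. Give $o_0$ mass $\ell+2\Delta$. The masses $\mu_1,\dots,\mu_J$ of $o_1,\dots,o_J$ will always total $J\mu$, and $o_\infty$ takes the remaining mass. Only the $\mu_j$ vary between our priors. The depth of $z_j$ is $y_j=\ell+2\Delta+\mu_1+\dots+\mu_j$.

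**Step 3: targets and decoys.** A dyadic interval of $\{1,\dots,J\}$ has *height* $h$ if it has $2^h$ elements. Fix a target $q\in(J/4,3J/4]$. Let $I_h$ be the interval of height $h$ containing $q$, and let $I_h^-$ and $I_h^+$ be its lower and upper neighbors, where they exist. Call all of these intervals *near*.

The parent of a near interval is near. Call the maximal dyadic intervals that are not near *cells*. There are at most six cells of each height, and none has height above $\log_2J-2$. The cells partition the indices other than $q-1,q,q+1$.

Start with all masses equal to $\mu$. For each $h\le\log_2J-2$, move mass $b_h$ evenly from $I_h^-$ to $I_h^+$. Call the resulting masses $\mu_j^q$. They are constant on each cell. The transfer at height $h$ lowers depths by $b_h$ on $I_h$, by between $0$ and $b_h$ on its neighbors, and by $0$ elsewhere. Hence, at this stage,
$$y_q=\bar y_q,\qquad y_j\ge\bar y_j\ \text{ for all }j,\qquad y_j\ge\bar y_j+b_H\ \text{ in a cell of height }H.\tag{7}$$

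Let $\kappa_h=(2^h\mu)^{-1/2}$ and $p_h=2^{-2h-52}$. A *decoy* on an interval of height $h\ge1$ is active with probability $p_h$. If active, it multiplies the masses in a uniformly chosen half by $1+\kappa_h$, and those in the other half by $1-\kappa_h$. Decoys are independent, and we apply them in decreasing order of height.

We define two kinds of mixtures over profiles of $n$ truthful reports:

- For $\mathbb P_0$, start from masses $\mu$ and apply decoys on all intervals.
- For $\mathbb P_q$, start from masses $\mu_j^q$ and apply decoys on all intervals that are not near.

In both cases, masses are constant on an interval when its decoy is applied, so the decoy preserves the interval's total mass. Since $\sqrt\mu\ge100$, all masses stay in $[\mu/2,2\mu]$. A decoy of height $h$ therefore changes depths only inside its interval, and by at most $2^{h/2}\sqrt\mu$.

**Step 4: the target needs audits.** Call a draw of the decoys for $\mathbb P_q$ *good* if every active decoy of height $h$ lies in a cell of height at least $2h+48$. At most $2^{h+51}$ intervals of height $h$ lie in smaller cells. A draw is thus good with probability at least $1-\sum_{h\ge1}2^{h+51}p_h=1/2$.

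For a good draw, the decoys change depths in a cell of height $H$ by at most
$$\sqrt\mu\sum_{1\le h\le H/2-24}2^{h/2}\le b_H/2.$$
By (6) and (7),
$$\Gamma\le\sum_jM_j\psi(y_j)\le\gamma K\Big(3+6\sum_H2^He^{-\lambda b_H/2}\Big)=O(\gamma K),$$
because $\lambda b_H=100\cdot2^{H/4-9}$. Also $G\le100/L<c/2$. For small enough $\gamma$, Proposition 1(b) shows that the prior is $B$-feasible.

Fix a policy with budget $B^\sharp$ as in Definition 1. Let $X_q$ be the total audit probability it assigns to reports of $t_q$. Such reports have depth at least $3n/4$, so (6) gives $G(t_q)\ge\psi(\bar y_q)/2$. For a good draw, (1) then requires $(1+c)\,\mathbb EX_q\ge M_qG(t_q)\ge\gamma K/2$. Therefore
$$\mathbb E_qX_q\ge\gamma B/4.\tag{8}$$

**Step 5: the target is hidden.** Let $S(I)$ count the reports $o_j$ with $j\in I$, and let $S$ be the count for $\{1,\dots,J\}$. We claim that, for an absolute constant $\Lambda$,
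$$\mathbb P_q\le\Lambda\,\mathbb P_0\quad\text{on every profile with }S\le2J\mu.\tag{9}$$

For an interval $I$ of height $h\ge1$ whose halves have counts $s$ and $s'$, put $d_I=s-s'$ and
$$R_I=1-p_h+\frac{p_h}2\Big[(1+\kappa_h)^s(1-\kappa_h)^{s'}+(1-\kappa_h)^s(1+\kappa_h)^{s'}\Big].$$
The decoys are independent and act multiplicatively. The factors for intervals that are not near therefore cancel, leaving
$$\frac{\mathbb P_q}{\mathbb P_0}=\frac{\prod_j(\mu_j^q/\mu)^{S(\{j\})}}{\prod_{I\text{ near, of height}\ge1}R_I}.$$

Let $Z$ be the maximum of $2^{-h/8}\kappa_h|d_I|$ over near intervals $I$ of height $h\ge1$. Passing from such an interval to either child changes the average count per index by $2^{-h}|d_I|\le Z\sqrt\mu\,2^{-3h/8}$. Summing over ancestors, every near interval of height $h\ge0$ satisfies
$$\big|2^{-h}S(I)-S/J\big|\le4Z\sqrt\mu\,2^{-3h/8}.\tag{10}$$
Using $\ln(1+x)\le x$, the logarithm of the numerator is at most
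$$\sum_h\frac{b_h}{2^h\mu}\big(S(I_h^+)-S(I_h^-)\big)\le\frac Z{64}\sum_{h\ge0}2^{-h/8}\le\frac Z5.$$
Each $R_I$ is at least $1-p_h$, and these bounds multiply to at least $1/2$ over the near intervals. Hence
$$\ln(\mathbb P_q/\mathbb P_0)\le Z/5+\ln2.\tag{11}$$

Now let $I$, of height $h$, attain $Z$. By (10), $\kappa_h^2S(I)\le2+Z/25$. Keeping only the larger term in brackets,
$$\ln R_I\ge\ln\frac{p_h}2+\frac{\kappa_h|d_I|}2-\kappa_h^2S(I)\ge\frac{2^{h/8}Z}2-\frac Z{25}-O(h).$$
This gives a second bound,
$$\ln(\mathbb P_q/\mathbb P_0)\le O(h)-2^{h/8}Z/4.$$
It is negative for every $h\ge1$ once $Z$ exceeds an absolute constant. For smaller $Z$ we use (11). This proves (9).

Finally, $S$ is binomial with mean $J\mu$, so $\mathbb P_q(S>2J\mu)\le e^{-J\mu/3}\le1/J$. Thus $\mathbb E_qX_q\le\Lambda\,\mathbb E_0X_q+B^\sharp/J$. Sum over the $J/2$ targets, and use (8) together with $\sum_qX_q\le B^\sharp$. We obtain $\gamma BJ/8\le(\Lambda+1)B^\sharp$. Since $J=\Theta(V)$, the theorem follows. ∎

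### The Special Case of Scarce Resources

When $k\le n/2$, Theorem 1 gives $B^\sharp=\Theta(B)$. We next show that the ratio tends to one once $B$ is somewhat larger than $\sqrt k$.

**Theorem 4.** Let $\tau=\ln(ek)$ and $\eta=\tau^{3/2}/\sqrt m$. Then $B^\sharp\le B+1+O\big(k\eta/(1+c)\big)$. In particular, if $k\le n/2$, then $B^\sharp\le B+O\big(\sqrt k\,\ln^{3/2}(ek)\big)$.

The policy uses a single shift. Its errors on a given profile can be much larger than $\eta$, but their first-order part has nearly zero mean, and only the mean matters for BNIC.

*Proof.* Choose a large constant $A$, and then a larger constant $A'$. Implied constants in the incentive analysis do not depend on $A'$. We may assume that $\eta$ is small in terms of both, since otherwise UNIFORM-K suffices. Let $\Delta=\lceil A\sqrt{m\tau}\rceil$. Then $\tau^2\le\Delta\le m/6$ and $\mathbb P(|T-k|\ge\Delta)\le1/k$.

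Call an agent *safe* if their rank is at most $k-3\Delta$. Let $r_j$ count the other agents who rank ahead of $j$'s floor. Choose the largest integer $\theta\in[-n,n]$ such that
$$\sum_{j\text{ safe}}F(r_j+\theta)\le K+A'k\eta.$$
Audit a safe agent $j$ with probability $(F(r_j+\theta)+A'\eta)/(1+c)$. Audit each other winner with probability $(1+A'\eta)/(1+c)$. Since $\Delta=O(k\eta)$, this respects the stated budget.

Fix agent $i$ with positions $(u,v)$. If $u>k-\Delta$, Bernstein's inequality and Lemma 1(c) show that $i$ is safe with probability $O(1/k)$, conditional on winning. Hence $\Pi\ge1-F(u)$. If $u\le k-\Delta$, then $i$ wins with probability at least $1-1/k$, and it suffices to prove
$$\mathbb EF(r_i+\theta)\ge F(v)-O(\eta).\tag{12}$$

Let $x_0=k-2\Delta$ and $W=[x_0,k+2\Delta]$. Condition on the set $\mathcal S$ of other agents with position at most $x_0$, and on their types and tickets. By (2) and Bernstein's inequality, except with probability $O(1/k)$,
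$$\big||\mathcal S|-x_0\big|\le\Delta/4,\qquad\sum_{j\in\mathcal S}F(v_j)\le K+O(\sqrt{k\tau})\le K+O(k\eta).$$
Assume both bounds. All safe agents then lie in $\mathcal S\cup\{i\}$. The agents outside this set have independent uniform positions in $(x_0,n]$.

For $y\in W$, let $e(y)$ be the number of those positions in $(x_0,y]$, minus $y-x_0$. Its mean is $O(\Delta^2/\ell)=O(\tau)$ and its second moment is $O(\Delta)$. By Lemma 1(d), there is an event $E$ of probability $1-O(1/k)$ on which $\sup_W|e|\le\rho$, where $\rho=O(\sqrt{\Delta\tau})\le\Delta/4$.

Let $\bar e$ be the average of $e(v_j)$ over $j\in\mathcal S$ with $v_j\in W$, weighted by $\beta(v_j)$. Set $\bar e=0$ if there are no such agents. The conditioning fixes these weights. Put $\theta^*=\lfloor x_0-|\mathcal S|-\bar e\rfloor$. On $E$, for $v_j\in W$, we have $r_j+\theta^*=v_j+e(v_j)-\bar e+O(1)$. Taylor's theorem and Lemma 1(b) give
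$$F(r_j+\theta^*)=F(v_j)+\beta(v_j)\big(e(v_j)-\bar e\big)+O(\eta),\tag{13}$$
because $\rho^2/m+m^{-1/2}=O(\eta)$. For $v_j\notin W$, both $v_j$ and $r_j+\theta^*$ lie at least $\Delta$ from $k$ on the same side. Their values of $F$ then differ by at most $1/k$. These estimates also apply to agent $i$.

Sum over $j\in\mathcal S$. The linear terms in (13) cancel, so $\theta^*$ is affordable and $\theta\ge\theta^*$ on $E$. This proves (12) for $v\notin W$. For $v\in W$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[(e(v)-\bar e)\mathbf 1_E]\big|\le O(\tau)+O(\sqrt{\Delta/k})=O(\tau).$$
Since $\beta(v)\tau=O(\eta)$, applying (13) to $i$ proves (12). ∎

An additive term of order $\sqrt k$ cannot be avoided. At that scale, not knowing the prior can nearly double the budget.

**Theorem 5.** Fix $c,\varepsilon>0$, and let $\sigma=\sqrt{k\ell/n}$. There is a constant $\gamma>0$ such that, for all sufficiently large $m$, the budget $B=\lceil\gamma\sigma\rceil$ satisfies $B^\sharp\ge(2-\varepsilon)B$.

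*Proof.* Fix a small $\zeta>0$, and constants $a,M$ to be chosen. In decreasing order of score, use the types $t_1,o_1,z_1,o_2,t_2,o_3,z_2$. Give $t_1$ mass $M\sigma$ and $t_2$ mass $\sigma$. For $s\in\{0,1\}$, choose the fillers of $D_s$ so that $z_1$ has position $k-(a-s\zeta)\sigma$, and the positions of $t_2$ begin at $k+(a+s\zeta)\sigma$.

The two priors differ by a transfer of mass $\zeta\sigma$ from $o_3$ to $o_1$. As $m\to\infty$,
$$n\chi^2(D_1\|D_0)=(1+o(1))\,\zeta^2\sigma^2(1/k+1/\ell)\to\zeta^2.$$
By Pinsker's inequality, their distributions of profiles are eventually within total variation distance $\zeta$.

The variable $(T-k)/\sigma$ converges to a standard normal, with distribution function $\Phi$. Under $D_s$, the gains $G(t_1)$ and $G(t_2)$ therefore converge to
$$g_1^s=\Phi(-a+s\zeta),\qquad g_2^s=\int_0^1\Phi(-a-s\zeta-x)\,dx.$$
Take $a$ large enough that $g_1^0\le\zeta g_1^1$, $g_2^1\le\zeta g_2^0$, and $\Phi(-a+\zeta)\le\zeta\min(c,1)$. Choose $M$ so that $Mg_1^1/(1+c)=g_2^0/c=:\gamma_0$.

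Under $D_1$, spread $(1+\zeta)\gamma_0\sigma$ audits evenly over reports of $t_1$, and $2\zeta\gamma_0\sigma$ over reports of $t_2$, capping probabilities at one. Under $D_0$, exchange the two amounts. The group sizes concentrate and $t_1$ wins with probability tending to one, so (1) eventually holds strictly for both types. Both priors are thus feasible with $\gamma=(1+3\zeta)\gamma_0$.

Now consider a policy with budget $B^\sharp$ that serves both priors. Let $X_j$ be its total audit probability on reports of $t_j$. Under $D_0$, some report of $t_2$ wins with probability at most $\Phi(-a)+o(1)\le\zeta c+o(1)$. Condition (1) gives
$$\mathbb E_1X_1\ge(1-o(1))\gamma_0\sigma,\qquad\mathbb E_0X_2+(\zeta+o(1))B^\sharp\ge(1-o(1))\gamma_0\sigma.$$
The total variation bound gives $\mathbb E_1X_1+\mathbb E_0X_2\le(1+\zeta)B^\sharp$. Hence
$$\frac{B^\sharp}B\ge\frac{2-o(1)}{(1+2\zeta)(1+3\zeta)},$$
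which exceeds $2-\varepsilon$ for small $\zeta$. ∎

## Conclusion

We have determined, up to constant factors and for all $n$, $k$ and $B$, the audit budget that replaces knowledge of the prior in top-$k$ allocation. The factor is constant when at least order $L^3$ agents are rejected, and it rises to order $L$ as that number falls. For scarce resources and a fixed fine, the worst-case number of additional audits is $\sqrt k$ up to a logarithmic factor.

Several questions are left open. The additive bounds differ by a factor of $\log^{3/2}k$, and our constants are large, particularly in Theorem 3. We assume that the fine is bounded away from zero and that the support of the prior is known. Finally, our results concern exact truthfulness. When the budget is too small for that, it remains to determine how closely a single policy can match the least incentive to lie that an informed principal can achieve.
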